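\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximate Best-Response Dynamics in Random Interference Games at the Optimal Load Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an interference game, each of $N$ wireless players selects one of $K$ channels to maximize his achievable rate. Suppose that the players are placed uniformly at random in a planar region and use powers of order at most $(\log N/N)^{\alpha/2}$, where $\alpha$ is the path-loss exponent. Bistritz and Leshem showed that approximate best-response dynamics then converge, with high probability, to a nearly interference-free approximate Nash equilibrium, provided that $K$ grows faster than $N^{2/(\alpha+2)}(\log N)^{\alpha/(\alpha+2)}$. We prove this conclusion for the same dynamics with $C\log N$ channels if $\alpha>2$, with $C\log^2N$ if $\alpha=2$, and with $CN^{1-\alpha/2}(\log N)^{\alpha/2}$ if $\alpha<2$. The constant $C$ depends on the required accuracy. If $\alpha>2$ and each player uses power control toward one of a fixed number of nearest neighbors, then $C\sqrt{\log N}$ channels suffice. The initial profile is arbitrary, updates may be simultaneous, and each player switches channels at most twice in expectation. All four orders are optimal for omnidirectional networks without self-interference cancellation in a region with nonempty interior. In particular, if power-controlled players draw their destinations from two or more nearest neighbors and $4\le K\le c\sqrt{\log N}$, then with high probability there is no pure $\eps$-equilibrium for small $\eps$. The convergence proofs rest on a deterministic criterion that involves only the interference each player receives.
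\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{ame} theory offers a simple recipe for distributed channel allocation: let every transmitter sense the spectrum and move whenever another channel is noticeably better. Such best-response (BR) dynamics need no coordination, but they are useful only if they stop, and only if the allocation at which they stop is good.

Stopping is guaranteed in potential games \cite{MS}, and reciprocal interference gives a similar guarantee in wireless models \cite{BT}. Interference between links is not reciprocal, because it is emitted at one end of a link and suffered at the other. The resulting games resemble anti-coordination games on directed graphs. These may have no pure Nash equilibrium (PNE), and deciding whether one exists is NP-hard \cite{KPR}. Approximate equilibria of unweighted games of this type are studied in \cite{CFM}.

Bistritz and Leshem \cite{BL,BLc} avoided the worst case by drawing the locations of the players at random. They introduced approximate BR dynamics, in which a dissatisfied player picks a random channel among his nearly best ones. Their main theorem \cite[Theorem 1]{BL} states that these dynamics converge to a nearly interference-free $\eps$-PNE when the load $N/K$ is $o((N/\log N)^{\alpha/(\alpha+2)})$. For $\alpha=3.5$, the value in their simulations, this calls for more than $N^{4/11}$ channels. We know of no later result that relaxes this condition.

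We determine the correct order of the load. For every $\alpha>2$, the conclusion of their theorem holds as soon as $N/K=o(N/\log N)$, and this condition cannot be weakened in general. We also find the optimal order for $\alpha\le2$. For nearest-neighbor links with power control and $\alpha>2$, the required number of channels falls further, to the order of $\sqrt{\log N}$. Under the assumptions of Theorem~\ref{thm:converse}, a smaller order destroys the equilibria themselves, so no other dynamics could do better.

The proof in \cite{BL} shows that the sum-rate is a submartingale, which requires a bound on the harm that a moving player does to the others. We count switches instead. A player who has just switched will not switch again until a fixed amount of new interference enters his channel, and each switch by another player is unlikely to land there. This gives a system of linear inequalities for the expected numbers of switches, in which only incoming interference appears. The system is contracting when $K$ exceeds twice a truncated measure of that interference. The factor two cannot be improved for general gains.

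Several ingredients come from earlier work. The observation that a moving player has many good channels to choose from is from \cite{BL}. Truncating each interference term at one is the idea of affectance in wireless scheduling \cite{KV,HM}. Random recoloring of conflicted vertices has been analyzed for undirected, unweighted graphs in \cite{CS,BLM}. Our example for the factor two is the power of a directed cycle used for majority colorings in \cite{KOS}. The order $\sqrt{\log N}$ was found for the largest number of transmission disks covering a node of a random spanning-tree network, on the line in \cite{KKM} and in higher dimensions by Devroye and Morin \cite{DM}. We adapt from \cite{DM} the division into three ranges of distances and the use of geometrically shrinking configurations. Those two papers concern neither additive interference nor games.

Section II describes the model. Section III defines the dynamics and states the main result and its converse. Section IV proves convergence, and Section V treats the convergence time. Section VI proves the converse, and Section VII concludes.

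\section{Interference Games}

This section recalls the model of \cite{BL} and introduces the quantity that controls the dynamics. We write $\log$ for the natural logarithm.

\begin{defn}[Interference Game]
There are $N$ players and $K$ channels. Player $n$ transmits with power $P_n>0$ to another player $d(n)$, on a channel $a_n$ of his choice. Let $g_{m,j}$ be the channel gain from $m$ to $j$, and let $N_0$ be the noise variance. Put
\[
s_n=\frac{g_{n,d(n)}P_n}{N_0},\qquad h_{m,n}=\frac{g_{m,d(n)}P_m}{N_0}\in[0,\infty],\qquad J_n(k,\ba)=\sum_{m\ne n:\ a_m=k}h_{m,n}.
\]
The utility of player $n$ in the profile $\ba=(a_1,\dots,a_N)$ is
\[
u_n(\ba)=\log_2\left(1+\frac{s_n}{1+J_n(a_n,\ba)}\right).
\]
\end{defn}

The interference-free rate of player $n$ is $u_n^0=\log_2(1+s_n)$. His \emph{loss} under interference $J$ is
\begin{equation}
\ell_n(J)=u_n^0-\log_2\left(1+\frac{s_n}{1+J}\right)=\log_2\frac{(1+s_n)(1+J)}{1+s_n+J}.\label{eq:loss}
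\end{equation}
It is nondecreasing in both $J$ and $s_n$. The last expression shows that
\begin{equation}
\ell_n(0)=0,\qquad \ell_n(J+x)\le\ell_n(J)+\log_2(1+x)\quad\text{for }x\ge0.\label{eq:lip}
\end{equation}

\begin{defn}[Interference Degree]
For $\eta>0$, let $w_{m,n}=\min\{1,h_{m,n}/\eta\}$. The interference degree of the game at level $\eta$ is
\[
D(\eta)=\max_n\sum_{m\ne n}w_{m,n}.
\]
\end{defn}

\subsection{Random Interference Game}

The locations $x_1,\dots,x_N$ are independent and uniform in a fixed measurable set $\mathcal D\subset\mathbb R^2$ of area $1/\lambda$. For $m\ne j$, the gain $g_{m,j}$ equals $G|x_m-x_j|^{-\alpha}$ if each of the two players lies in the beam of the other, and zero otherwise. Here $G,\alpha>0$ are constants. In an \emph{omnidirectional} network the first alternative always holds. A player who cannot cancel his own transmission has $g_{j,j}=\infty$. Our convergence results hold for all beams and every value of $g_{j,j}$.

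\subsection{System Model}

As in \cite{BL}, the powers satisfy
\begin{equation}
P_n\le P_{\max}=P_0\bar r^{\alpha},\qquad \bar r=\sqrt{\frac{\log N}{N}},\label{eq:power}
\end{equation}
for a constant $P_0$. We put $s_0=GP_0/N_0$ and $\beta=\min\{1,2/\alpha\}$. We consider two classes of networks, each with its own scale $\Lambda_N$.

\begin{defn}[General Network]
The destinations and powers are arbitrary subject to \eqref{eq:power}, and may depend on the locations. The scale is
\begin{equation}
\Lambda_N=\begin{cases}\log N,&\alpha>2,\\ \log^2N,&\alpha=2,\\ N^{1-\alpha/2}(\log N)^{\alpha/2},&\alpha<2.\end{cases}\label{eq:scale}
\end{equation}
\end{defn}

This class contains the model of \cite{BL}. We do not need the further assumptions made there, namely short links and a bounded number of players per destination.

\begin{defn}[Power-Controlled Network]
Let $\alpha>2$, and fix an integer $\nu\ge1$ and a target signal-to-noise ratio $s>0$. Each $d(n)$ is one of the $\nu$ nearest neighbors of $n$, and
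\begin{equation}
P_n\le\min\left\{P_{\max},\ \frac{sN_0}{G}\,|x_n-x_{d(n)}|^\alpha\right\}.\label{eq:pc}
\end{equation}
The scale is $\Lambda_N=\sqrt{\log N}$. The network is \emph{standard} if equality holds in \eqref{eq:pc} and every player draws his destination independently and uniformly from his $\nu$ nearest neighbors.
\end{defn}

Apart from the cap $P_{\max}$, the standard network with $\nu=5$ and $s=100$ is the one simulated in \cite{BL}.

\section{Approximate BR Dynamics}

In this section we recall the response rule of \cite{BL}, widen the class of schedules, and state our results.

\begin{defn}[Approximate BR]
Let $B_\eps(\ba_{-n})$ be the set of channels whose utility for player $n$ is within $\eps$ of his best, given the channels $\ba_{-n}$ of the others. Player $n$ is \emph{deviating} if $a_n\notin B_\eps(\ba_{-n})$. A profile without deviating players is an $\eps$-PNE. When a deviating player acts, he \emph{switches} to a uniformly random channel in $B_{\eps/2}(\ba_{-n})$. Any other player keeps his channel.
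\end{defn}

\begin{defn}[Live Schedule]
In each turn $t\ge0$, a schedule selects a set of acting players. It may randomize and may use the entire past. The acting players then respond to the current profile $\ba_t$ simultaneously, with fresh independent randomness, which produces $\ba_{t+1}$. The schedule is \emph{live} if, with probability one, whenever $\ba_t$ is not an $\eps$-PNE, some deviating player acts in turn $t$ or later.
\end{defn}

The \emph{non-degenerate} schedules of \cite{BL} draw one player uniformly from a set that contains a deviating player whenever one exists. They are live, and so are the round-robin and fully synchronous schedules. Let $M_n$ be the total number of switches of player $n$.

\begin{thm}[Main Result]\label{thm:main}
Consider general or power-controlled networks, with the corresponding scale $\Lambda_N$. There is a constant $C$, depending only on $\alpha,\lambda,s_0$ and, under power control, on $\nu,s$, with the following property. Fix $\eps>0$ and $0<\delta\le\min\{1,\eps/4\}$, and assume that
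\begin{equation}
\kappa:=\frac{C\delta^{-\beta}\Lambda_N}{K}\le1.\label{eq:kappa}
\end{equation}
For all sufficiently large $N$, with probability at least $1-1/N$ over the locations, the following hold for all destinations and powers in the class, all initial profiles and all live schedules.
\begin{enumerate}
\item The approximate BR dynamics reach an $\eps$-PNE in finitely many turns, with probability one.
\item Every $\eps$-PNE $\ba^*$ satisfies $u_n^0-\eps-\delta\le u_n(\ba^*)\le u_n^0$ for all $n$.
\item $\E M_n\le1+\kappa$ for all $n$, and $\Pr(\max_nM_n>L)\le N(\kappa/2)^L$ for every integer $L\ge1$.
\end{enumerate}
\end{thm}

The probabilities and expectations in the three items refer to the dynamics in the realized game. Items 1 and 2 are the conclusions of \cite[Theorem 1]{BL}. The hypothesis there is that $K$ grows faster than $(N/\log N)^{2/(\alpha+2)}\log N$. Since $2/(\alpha+2)>\max\{0,1-\alpha/2\}$, condition \eqref{eq:kappa} is weaker by a power of $N$ for every $\alpha>0$.

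\begin{thm}[Converse]\label{thm:converse}
Assume that $\mathcal D$ has nonempty interior, that the network is omnidirectional, and that $g_{j,j}=\infty$ for all $j$. There are constants $c,\delta_0,\eps_0>0$ such that each of the following holds with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item Let $\alpha>0$, and let every player transmit to his nearest neighbor with power $P_{\max}$. If $\delta\in(0,\delta_0]$ is fixed and $K\le c\delta^{-\beta}\Lambda_N$, with $\Lambda_N$ as in \eqref{eq:scale}, then in every profile at least $cN$ players have loss greater than $\delta$.
\item If $\alpha>2$ and $4\le K\le c\log N$, then some choice of destinations and powers satisfying \eqref{eq:power} gives a game with no $\eps$-PNE for any $\eps<\eps_0$.
\item If $\alpha>2$, $\nu\ge2$ and $4\le K\le c\sqrt{\log N}$, then the standard power-controlled network has no $\eps$-PNE for any $\eps<\eps_0$.
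\end{enumerate}
\end{thm}

Under the assumptions of Theorem~\ref{thm:converse}, it follows that the conclusion of \cite[Theorem 1]{BL} holds for all general networks and all $\eps,\delta>0$ \emph{if and only if} $K/\Lambda_N\to\infty$. Indeed, if $K/\Lambda_N$ is bounded along a subsequence, then item 1 rules out every profile once $\eps+\delta$ is small. Item 1 also shows that the factor $\delta^{-\beta}$ in \eqref{eq:kappa} has the right order for general networks, when $\eps=4\delta$. Items 2 and 3 show that for $\alpha>2$ the orders $\log N$ and $\sqrt{\log N}$ are needed even for convergence alone.

Theorem~\ref{thm:main} is proved at the end of Section IV, and Theorem~\ref{thm:converse} in Section VI.

\section{Subcriticality of the Switching Process}

We first study a fixed game with arbitrary gains. Fix $0<\delta\le\eps/4$, put $\eta=2^\delta-1$ and $D=D(\eta)$, and assume $K>2D$. Define
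\[
p=\frac1{K-D},\qquad \rho=pD<1 .
\]

\begin{lem}\label{lem:good}
In every profile, every player $n$ has at least $K-D$ channels with loss at most $\delta$. Consequently, $|B_{\eps/2}(\ba_{-n})|\ge K-D$, and every channel in $B_{\eps/2}(\ba_{-n})$ has loss at most $\delta+\eps/2$.
\end{lem}
\begin{IEEEproof}
If $J_n(k,\ba)>\eta$, the weights $w_{m,n}$ of the other players on channel $k$ sum to at least $\min\{1,J_n(k,\ba)/\eta\}=1$. Hence there are at most $D$ such channels. Each remaining channel has loss at most $\log_2(1+\eta)=\delta$, by \eqref{eq:lip}. The best loss therefore lies in $[0,\delta]$, which gives both consequences.
\end{IEEEproof}

Let $\chi_{m,t}$ be the indicator that $m$ switches in turn $t$. For $m\ne n$, let $\xi_{m,n,t}$ be the indicator that $m$ switches in turn $t$ and $a_{m,t+1}=a_{n,t+1}$. Put
\[
M_n(T)=\sum_{t<T}\chi_{n,t},\qquad Z_n(T)=\sum_{t<T}\sum_{m\ne n}w_{m,n}\xi_{m,n,t}.
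\]
Thus $Z_n$ records the total weight of the arrivals in whichever channel $n$ occupies. The next lemma charges every switch of $n$, except the first, to these arrivals.

\begin{lem}\label{lem:charge}
If player $n$ makes his $(j+1)$st switch in turn $t$, then $Z_n(t)\ge j$. In particular, $(M_n(T)-1)^+\le Z_n(T)$ for all $T$.
\end{lem}
\begin{IEEEproof}
Let $t_1<t_2$ be the turns of two consecutive switches of $n$, and let $k$ be the channel he chooses in turn $t_1$. By Lemma~\ref{lem:good},
\[
\ell_n(J_n(k,\ba_{t_1}))\le\delta+\eps/2\le\eps-\delta .
\]
He is deviating at time $t_2$, so $\ell_n(J_n(k,\ba_{t_2}))>\eps$. Any other player who is on $k$ at time $t_2$ either was there at time $t_1$ or switched to $k$ in a turn $t\in[t_1,t_2)$. For all these turns $a_{n,t+1}=k$. Hence
\[
J_n(k,\ba_{t_2})\le J_n(k,\ba_{t_1})+x,\qquad x=\sum_{t_1\le t<t_2}\ \sum_{m\neq n:\ \xi_{m,n,t}=1}h_{m,n}.
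\]
By \eqref{eq:lip} we have $\log_2(1+x)>\delta$, that is, $x>\eta$. Therefore
\[
Z_n(t_2)-Z_n(t_1)\ge\min\{1,x/\eta\}=1 .
\]
Summing over consecutive pairs of switches proves the lemma.
\end{IEEEproof}

\begin{prop}[Deterministic Criterion]\label{prop:det}
Let $0<\delta\le\eps/4$ and $K>2D(2^\delta-1)$. Then in every $\eps$-PNE all losses are at most $\eps+\delta$. For every initial profile, every schedule and every integer $L\ge1$,
\begin{equation}
\E(M_n-1)^+\le\frac{\rho}{1-\rho},\qquad \Pr\left(\max_nM_n>L\right)\le N(e\rho)^L.\label{eq:det}
\end{equation}
Under a live schedule, an $\eps$-PNE is reached with probability one.
\end{prop}
\begin{IEEEproof}
The bound on the losses follows from Lemma~\ref{lem:good}. If $D=0$ nobody ever switches, so assume $\rho>0$.

Let $\mathcal F_t$ be the history up to and including the selection of the acting players in turn $t$. It determines every $\chi_{m,t}$. Fix $n$, and condition on $\mathcal F_t$ and on $a_{n,t+1}$. The other switching players choose independently and uniformly from sets of size at least $K-D$. So the variables $\xi_{m,n,t}$, $m\ne n$, are conditionally independent, with conditional means at most $p\chi_{m,t}$.

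Let $\mu_T=\max_m\E M_m(T)$, which is at most $T$. Lemma~\ref{lem:charge} gives
\begin{equation}
\E(M_n(T)-1)^+\le\E Z_n(T)\le p\sum_{m\ne n}w_{m,n}\E M_m(T)\le\rho\mu_T.\label{eq:linear}
\end{equation}
Hence $\mu_T\le1+\rho\mu_T$, so $\mu_T\le1/(1-\rho)$. Substituting this in \eqref{eq:linear} and letting $T\to\infty$ proves the first bound in \eqref{eq:det}. In particular, there are almost surely finitely many switches. Under a live schedule the final profile must be an $\eps$-PNE.

For the second bound, define $\tilde Z_n$ as $Z_n$, but count only the first $L$ switches of each player $m$. Whether a switch in turn $t$ is counted is determined by $\mathcal F_t$. For $\vartheta>0$ and $w\in[0,1]$ we have $e^{\vartheta w}-1\le w(e^\vartheta-1)$. Together with conditional independence, this shows that
\[
\exp\Big(\vartheta\tilde Z_n(T)-(e^\vartheta-1)\,p\sum_{m\ne n}w_{m,n}\min\{M_m(T),L\}\Big)
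\]
is a supermartingale in $T$ that starts at one. Therefore $\E e^{\vartheta\tilde Z_n(\infty)}\le e^{(e^\vartheta-1)\rho L}$. With $e^\vartheta=1/\rho$, Markov's inequality gives
\[
\Pr(\tilde Z_n(\infty)\ge L)\le\rho^Le^{(1-\rho)L}\le(e\rho)^L .
\]
If $\max_nM_n>L$, consider the first turn $t$ in which some player $n$ makes his $(L+1)$st switch. All switches in earlier turns are counted, so $\tilde Z_n(t)=Z_n(t)\ge L$ by Lemma~\ref{lem:charge}. A union bound over $n$ finishes the proof.
\end{IEEEproof}

For general gains, the condition $K>2D$ cannot be replaced by $K\ge2D$. Take an integer $D\ge1$, $N=2D+1$ and $K=2D$. For a large $H$, let $s_n=H$ for all $n$. Let $h_{m,n}=H$ if $m-n\in\{1,\dots,D\}$ modulo $N$, and $h_{m,n}=0$ otherwise. The interference degree is $D$. In any profile two players share a channel, and one of them has rate at most one. That player has a channel with no interference, and so gains at least $\log_2(1+H)-1>\eps$ by moving.

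It remains to bound the interference degree of a random game.

\begin{lem}\label{lem:general}
There is a constant $C_1=C_1(\alpha,\lambda,s_0)$ with the following property. For each fixed $\eta\in(0,1]$ and all large $N$, with probability at least $1-1/N$, every general network on the given locations has $D(\eta)\le C_1\eta^{-\beta}\Lambda_N$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{lem}\label{lem:pc}
There is a constant $C_1=C_1(\alpha,\lambda,s_0,\nu,s)$ with the following property. For each fixed $\eta\in(0,1]$ and all large $N$, with probability at least $1-1/N$, every power-controlled network on the given locations has $D(\eta)\le C_1\eta^{-2/\alpha}\sqrt{\log N}$.
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $\eta=2^\delta-1$, so that $\delta\log2\le\eta\le1$. Take $C=7C_1/\log2$. By Lemma~\ref{lem:general} or Lemma~\ref{lem:pc}, with probability at least $1-1/N$, all networks in the class satisfy $D(\eta)\le\kappa K/7$. Then $K>2D(\eta)$ and $\rho\le\kappa/6$. Thus $\rho/(1-\rho)\le\kappa$ and $e\rho\le\kappa/2$, and Proposition~\ref{prop:det} gives all three items.
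\end{IEEEproof}

\section{Convergence Time}

Let $T_{\rm con}$ be the first $t$ for which $\ba_t$ is an $\eps$-PNE, and let $M=\sum_nM_n$. The argument of \cite[Proposition 1]{BL} bounds $\E T_{\rm con}$ by $4\overline CN/\eps$ when only deviating players act, and by $4\overline CN^2/\eps$ for any non-degenerate schedule. Here $\overline C$ is the mean interference-free rate. Counting switches removes the factor $4\overline C/\eps$. When $\kappa\to0$, it also identifies the leading constant in the worst-case number of switches.

\begin{prop}\label{prop:time}
Under the assumptions of Theorem~\ref{thm:main}, and on the event of probability at least $1-1/N$ in its proof, the following hold for large $N$.
\begin{enumerate}
\item $\E M\le(1+\kappa)N$ and $\Pr(M>(1+\sqrt\kappa)N)\le\sqrt\kappa$.
\item If a deviating player acts in every turn before $T_{\rm con}$, then $T_{\rm con}\le M$. For every non-degenerate schedule, $\E T_{\rm con}\le(1+\kappa)N^2$.
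\item Suppose that $\mathcal D$ is bounded, the network is omnidirectional, and every player transmits to his nearest neighbor with power $P_{\max}$. If all players start on one channel, then reaching an $\eps$-PNE takes at least $N-O(N/\log N)$ switches.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
We have $M\le N+\sum_n(M_n-1)^+$, and the last sum has mean at most $\kappa N$ by \eqref{eq:det}. Markov's inequality gives item 1.

The first claim of item 2 is immediate. Under a non-degenerate schedule, each turn before $T_{\rm con}$ contains a switch with conditional probability at least $1/N$. Hence $\E M\ge\E T_{\rm con}/N$, which gives the second claim.

For item 3, cover $\mathcal D$ by $O(N/\log N)$ cells of diameter $\zeta\bar r$, where $\zeta$ is a small constant. Put $H=s_0(2\zeta)^{-\alpha}$. Suppose that two players in one cell share a channel. Their links have length at most $\zeta\bar r$, so each has $s_n\ge H$, and one of them receives interference at least $H$ from the other. By \eqref{eq:loss}, his loss is at least $\log_2((1+H)/2)$. This exceeds $\eps+\delta$ if $\zeta$ is small. So in an $\eps$-PNE, at most one player per cell remains on the initial channel.
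\end{IEEEproof}

In the range of loads covered by \cite{BL}, $\kappa$ is at most a negative power of $N$. Item 3 of Theorem~\ref{thm:main} then shows that, with high probability, no player switches more than a constant number of times.

\section{Networks with Too Few Channels}

Item 1 of Theorem~\ref{thm:converse} is a counting argument, given in Appendix C. Items 2 and 3 use a common obstruction. A group of blockers spoils all but one or two channels, and four core players chase each other through the channels that remain. Write $q_{m,n}=h_{m,n}/s_n$ for the interference relative to the signal.

\begin{lem}\label{lem:obs}
Let $K\ge4$. Suppose that a game contains four core players $v_0,\dots,v_3$, indexed modulo four, and a disjoint set $\mathcal B$ of $K-2$ or $K-1$ blockers. Suppose that all of them have $s_n\ge s_*>0$, and that the following hold.
\begin{enumerate}
\item[(a)] For all $i$, $q_{v_{i+1},v_i}\ge0.95$, $q_{v_{i+2},v_i}\ge0.95$ and $q_{v_{i-1},v_i}\le0.55$.
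\item[(b)] For every core player $v$ and blocker $b$, $0.7\le q_{b,v}\le0.8$. The sum of $q_{m,v}$ over the players $m$ who are neither core players nor blockers is at most $0.05$.
\item[(c)] For distinct blockers $b,b'$, $\max\{q_{b,b'},q_{b',b}\}\ge0.7$. For each blocker $b$, the sum of $q_{m,b}$ over $m\notin\mathcal B\cup\{d(b)\}$ is at most $0.05$.
\end{enumerate}
Then the game has no $\eps$-PNE for $\eps<\eps_*$, where $\eps_*>0$ depends only on $s_*$.
\end{lem}
\begin{IEEEproof}
Call $y=J_n(k,\ba)/s_n$ the \emph{level} of channel $k$ for player $n$. His rate on that channel is $\phi(1/s_n+y)$, where $\phi(x)=\log_2(1+1/x)$ is convex and decreasing. Put
\[
\eps_*=\phi(1/s_*+0.9)-\phi(1/s_*+1).
\]
A core player or blocker is then deviating whenever some channel has level $y\le0.9$ and his own has level at least $y+0.1$. Assume that $\ba$ is an $\eps$-PNE.

\emph{The blockers use distinct channels.} Otherwise some blocker $b$ has level at least $0.7$. The other blockers and $d(b)$ occupy at most $K-1$ channels, so some channel has level at most $0.05$ for him, a contradiction. Hence exactly one or two channels contain no blocker. Call them open.

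\emph{The core players use distinct channels.} Otherwise, by (a), one of them has level at least $0.95$. Since $K\ge4$, some channel contains none of the other three core players. By (b) its level is at most $0.85$, a contradiction.

It follows that at most two core players are on open channels. A core player on any other channel has level at least $0.7$. If no core player is on an open channel, each can move to level at most $0.05$. Otherwise there is an $i$ such that $v_{i-1}$ is on an open channel and $v_i$ is not. The channel of $v_{i-1}$ then has level at most $0.55+0.05$ for $v_i$. In both cases some player is deviating, a contradiction.
\end{IEEEproof}

Condition (a) arises from a square. Let $v_0,\dots,v_3$ be its consecutive vertices, with equal powers and $d(v_i)=v_{i+1}$. Then
\begin{equation}
q_{v_{i+1},v_i}=\infty,\qquad q_{v_{i+2},v_i}=1,\qquad q_{v_{i-1},v_i}=2^{-\alpha/2}.\label{eq:square}
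\end{equation}
For $\alpha>2$ the last value is below $1/2$. So (a) holds, and it survives small relative changes in the positions and powers.

\begin{IEEEproof}[Proof of Theorem \ref{thm:converse}]
Item 1 is proved in Appendix C and item 3 in Appendix D. We prove item 2.

In the interior of $\mathcal D$, take a square of side $R=\bar r/2$ with center $o$, and a point $o'$ with $|o-o'|=\gamma R$. Place disks of radius $\zeta R$ around the four vertices, $o$ and $o'$. The constants $0<\zeta\ll\gamma\ll1$ are chosen below. The number of players in each disk is binomial with mean $\lambda\pi\zeta^2(\log N)/4$. For small $c$, Chebyshev's inequality shows that with probability tending to one each disk contains at least $c\log N\ge K$ players.

Choose one core player from each vertex disk, with power $P_{\max}$ and cyclic destinations. Choose $K-1$ blockers from the disk around $o$. Give them power $\frac34\,2^{-\alpha/2}P_{\max}$ and distinct destinations in the disk around $o'$. All these links are shorter than $\bar r$, so we may take $s_*=\frac34\,2^{-\alpha/2}s_0$.

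As $\zeta\to0$, the interference among the core players tends to \eqref{eq:square}. Moreover, $q_{b,v}\to3/4$, $q_{b,b'}\to1$, and $q_{v,b}$ tends to a value that is $O(\gamma^\alpha)$. Fix $\gamma$ so that this value is below $0.005$. Then fix $\zeta$ so small that (a) holds, $q_{b,v}\in[0.7,0.8]$, $q_{b,b'}\ge0.7$ and $q_{v,b}\le0.01$.

Let every remaining player transmit to his nearest neighbor, with a positive power so small that these players add at most $0.01$ to each sum in (b) and (c). This is possible because the gains in those sums are finite. Lemma~\ref{lem:obs} now applies.
\end{IEEEproof}

\section{Conclusion}

We determined the order of the number of channels needed for approximate BR dynamics to reach a nearly interference-free equilibrium in a random interference game. For $\alpha>2$ it is $\log N$ in general, and $\sqrt{\log N}$ for nearest-neighbor links with power control. The matching lower bounds assume omnidirectional transmission without self-interference cancellation. Convergence follows from a deterministic condition on incoming interference, which does not refer to geometry and can be checked for any gain matrix.

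The constants in Theorems~\ref{thm:main} and~\ref{thm:converse} do not match, and we do not know whether the thresholds are sharp. Also, item 2 of Theorem~\ref{thm:converse} uses very unequal powers. With equal powers and too few channels we have shown that the rates must suffer, but not that the dynamics must fail to converge.

\appendices

\section{Proof of Lemma \ref{lem:general}}

\begin{IEEEproof}
Put $b=(s_0/\eta)^{1/\alpha}\bar r$ and $f(x)=\min\{1,(b/|x|)^\alpha\}$. If $d(n)=j$ and $m\ne j,n$, then \eqref{eq:power} gives $w_{m,n}\le f(x_m-x_j)$. The term $m=j$ is at most one. Hence every general network satisfies
\[
D(\eta)\le1+\max_jY_j,\qquad Y_j=\sum_{m\ne j}f(x_m-x_j).
\]
Given $x_j$, the terms of $Y_j$ are independent and lie in $[0,1]$. Since $f$ is radially nonincreasing, its integral over a set of area $1/\lambda$ is at most its integral over the centered disk of radius $R_*=(\pi\lambda)^{-1/2}$. Therefore $\E[Y_j\mid x_j]\le\mu$, where
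\[
\mu=\pi\lambda N\cdot\begin{cases}\dfrac{\alpha}{\alpha-2}\,b^2,&\alpha>2,\\[2mm] b^2\left(1+2\log^+(R_*/b)\right),&\alpha=2,\\[1mm] \dfrac{2}{2-\alpha}\,b^\alpha R_*^{2-\alpha},&\alpha<2.\end{cases}
\]
In each case $\mu\le C_2\eta^{-\beta}\Lambda_N$ for a constant $C_2$. For $\alpha=2$ we use $b\ge\sqrt{s_0}\,\bar r$ to bound the logarithm.

The inequality $e^y\le1+(e-1)y$ on $[0,1]$ gives $\E e^{Y_j}\le e^{2\mu}$. Hence
\[
\Pr(Y_j\ge2\mu+2\log N)\le N^{-2}.
\]
A union bound over $j$, together with $\Lambda_N\ge\log N$, proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:pc}}

\begin{IEEEproof}
Define the effective radius $t_m$ of player $m$ by $GP_m/N_0=s\,t_m^\alpha$. Let $\sigma_m$ be the distance from $m$ to his $\nu$th nearest neighbor. By \eqref{eq:pc},
\begin{equation}
t_m\le\sigma_m,\qquad t_m\le\bar t:=(s_0/s)^{1/\alpha}\bar r.\label{eq:radii}
\end{equation}

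\emph{A packing bound.} We use the bounded overlap of nearest-neighbor disks, a standard fact (compare \cite{MTTV}). No point lies in more than $\nu$ of the open disks with centers $x_m$ and radii $\sigma_m/2$. Indeed, suppose that $\nu+1$ of them meet, and let $m$ have the largest radius among these. The other $\nu$ centers are then at distance less than $\sigma_m$ from $x_m$, which is impossible.

Fix $y\in\mathbb R^2$ and $R>0$. If $|x_m-y|<2R$, the disk of radius $\min\{t_m,R\}/2$ around $x_m$ lies within distance $5R/2$ of $y$. Comparing areas gives
\begin{equation}
\sum_{m:\ |x_m-y|<2R}\min\{1,t_m/R\}^2\le25\nu.\label{eq:pack}
\end{equation}

\emph{The contribution of one annulus.} Fix $n$, and put $y=x_{d(n)}$, $H=\max\{1,s/\eta\}$ and $R_1=H^{1/\alpha}\bar t$. For $m\ne n$ with $R\le|x_m-y|<2R$,
\[
w_{m,n}\le\min\{1,H(t_m/R)^\alpha\}\le H^{2/\alpha}\min\{1,t_m/R\}^2 .
\]
By \eqref{eq:pack}, this annulus contributes at most $25\nu H^{2/\alpha}$ to $\sum_mw_{m,n}$. If $R\ge R_1$, then $t_m\le R$ and $w_{m,n}\le H(\bar t/R)^{\alpha-2}(t_m/R)^2$. In that case the annulus contributes at most
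\[
25\nu H^{2/\alpha}(R_1/R)^{\alpha-2}.
\]

Let $r_0=(\lambda N)^{-1/2}$, and use the annuli with $R=2^ir_0$, $i\in\mathbb Z$. Since $\alpha>2$, those with $R\ge R_1$ contribute $O(H^{2/\alpha})$ in total. For fixed $\eta$, there are $O(\log\log N)$ annuli with $r_0\le R<R_1$. It remains to count the occupied annuli with $R<r_0$.

\emph{Few small annuli are occupied.} Condition on $x_j$. For $i\ge1$, a given other player lies in the annulus around $x_j$ with $R=2^{-i}r_0$ with probability at most $4\pi4^{-i}/N$. Distinct annuli are occupied by distinct players. So the probability that at least $L$ of them are occupied is at most
\[
\sum_{1\le i_1<\dots<i_L}\ \prod_{l=1}^L4\pi4^{-i_l}=(4\pi)^L\prod_{l=1}^L\frac{4^{-l}}{1-4^{-l}}\le17^L2^{-L^2}.
\]
For $L=\lceil2\sqrt{\log N}\rceil$ and large $N$, this is at most $N^{-2}$. With probability at least $1-1/N$, every player is therefore surrounded by fewer than $L$ occupied small annuli. This event depends only on the locations.

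On this event, adding one for the term $m=d(n)$, we obtain
\[
D(\eta)\le1+25\nu H^{2/\alpha}\left(L+O(\log\log N)\right).
\]
Since $H\le\max\{1,s\}/\eta$, the lemma follows.
\end{IEEEproof}

\section{Proof of Item 1 of Theorem \ref{thm:converse}}

\begin{IEEEproof}
The positive constants $c_1,c_2,\dots$ below do not depend on $\delta$, $c$ or $N$. Fix a square $Q\subset\mathcal D$ and put $c_1=\lambda|Q|/3$. Partition $Q$ into $O(N/\log N)$ cells of diameter at most $\bar r$. A player who is not alone in his cell has a link of length at most $\bar r$. So, with probability tending to one, at least $2c_1N$ players in $Q$ have such links. Call them short. The rest of the argument is deterministic.

A short player has $s_n\ge s_0$. By \eqref{eq:loss}, if $\delta_0$ is small and his loss is at most $\delta\le\delta_0$, then his interference is at most $c_2\delta$.

Put $A=c\delta^{-\beta}$, so that $K\le A\Lambda_N$. After choosing $c\le c_1$, we take $\delta_0$ so small that $A\ge c_1$. Suppose that in some profile fewer than $cN$ players have loss greater than $\delta$. Then at least $c_1N$ short players have interference at most $c_2\delta$. Some channel contains a set $\mathcal U$ of
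\[
U=\left\lfloor\frac{c_1N}{A\Lambda_N}\right\rfloor\le\bar r^{-2}
\]
of these players. Note that $U$ grows like a positive power of $N$, up to logarithmic factors.

For $0\le j\le j_*=\lfloor\log_4(U/2)\rfloor$, divide $Q$ into $4^j$ equal subsquares. By the Cauchy--Schwarz inequality, the number of ordered pairs of distinct players of $\mathcal U$ that share a subsquare is at least
\[
U^24^{-j}-U\ge U^24^{-j}/2 .
\]
We have $\bar r\le U^{-1/2}\le2^{-j}$. So each such pair $(m,n)$ has $|x_m-x_{d(n)}|\le c_32^{-j}$, and hence $h_{m,n}\ge c_4\bar r^\alpha2^{j\alpha}$.

Apply this bound at the largest $j\le j_*$ for which the pair shares a subsquare. The sum of $2^{j\alpha}$ over all values of $j$ for which it shares one is at most $(1-2^{-\alpha})^{-1}$ times the last term. Summing over the pairs and dividing by $U$, we find a player in $\mathcal U$ whose interference is at least
\[
c_5\bar r^\alpha U\sum_{j=0}^{j_*}2^{j(\alpha-2)}\ge c_6\bar r^\alpha\cdot\begin{cases}U^{\alpha/2},&\alpha>2,\\ U\log U,&\alpha=2,\\ U,&\alpha<2.\end{cases}
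\]
By \eqref{eq:scale} and the definition of $U$, for large $N$ the right side is in each case at least
\[
c_7A^{-1/\beta}=c_7c^{-1/\beta}\delta .
\]
For small $c$ this exceeds $c_2\delta$, a contradiction.
\end{IEEEproof}

\section{Proof of Item 3 of Theorem \ref{thm:converse}}

\begin{IEEEproof}
We find the configuration of Lemma~\ref{lem:obs}, with $s_*=s$, somewhere in the network. Measure lengths in units of $(\lambda N)^{-1/2}$. In these units the bound in \eqref{eq:radii} is $\bar t=\Theta(\sqrt{\log N})$. Give each player an independent uniform mark in $\{1,\dots,\nu\}$, which specifies the rank of his destination among his neighbors.

The players can be generated as a marked Poisson process of unit intensity on the rescaled region, conditioned to have $N$ points. The conditioning event has probability at least $1/(e\sqrt N)$. Put $\varrho=\log^2N$. The region contains $\Omega(N/\log^4N)$ disjoint disks of radius $2\varrho$, which we call sites. We define two events for each site, taking its center as the origin. They involve a small constant $\theta$ and a large constant $R_0\ge5$, neither depending on $K$ or $N$.

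\emph{The inner event.} Let $I=\lfloor(K-1)/2\rfloor\ge1$ and $\tau=(3/4)^{1/\alpha}$. Fix unit vectors $e_+,e_-$ with $|e_+-e_-|=\tau$. For $1\le i\le I$, layer $i$ consists of the two disks of radius $\theta^i$ centered at $\theta^{i-1}e_\pm$. Layer $I+1$ consists of four disks of radius $\theta^{I+1}$, centered at the vertices of a square of side $\theta^I$ around the origin. For small $\theta$, these $2I+4$ disks are disjoint and lie in $\{|x|\le2\}$.

Suppose that each of these disks contains exactly one point, and that $\{|x|<R_0\}$ contains no other point. The $2I$ points of the first $I$ layers are the blockers, and $2I\in\{K-2,K-1\}$. The points of the last layer, in cyclic order, are the core players. The following estimates hold with constants independent of $i$ and $I$.
\begin{itemize}
\item The two points of layer $i\le I$ are at distance $\tau\theta^{i-1}(1+O(\theta))$ from each other.
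\item Each of them is at distance $\theta^{i-1}(1+O(\theta))$ from every point of a later layer.
\item The sides of the core have length $\theta^I(1+O(\theta))$, and its diagonals have length $\sqrt2\,\theta^I(1+O(\theta))$.
\end{itemize}
Since $\tau<1$, for small $\theta$ the nearest neighbor of a blocker is the other blocker in his layer. The two nearest neighbors of $v_i$ are $v_{i-1}$ and $v_{i+1}$.

Let $E_1$ be the event that the points are placed in this way, that every blocker has mark one, and that the mark of each $v_i$ selects $v_{i+1}$. The last requirement can be met because $\nu\ge2$. For a constant $C_3$,
\begin{equation}
\Pr(E_1)\ge e^{-\pi R_0^2}\left(\theta^{2I+2}/\nu\right)^{2I+4}\ge e^{-C_3K^2}.\label{eq:E1}
\end{equation}

On $E_1$, the links of these players are shorter than $\bar t$ for large $N$. So each of them has $s_n=s$ and an effective radius equal to his link length. For such a player $n$ and any $m\ne n$,
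\[
q_{m,n}=\left(\frac{t_m}{|x_m-x_{d(n)}|}\right)^\alpha .
\]
Each destination lies in the layer of its transmitter. The distance estimates therefore give the following.
\begin{itemize}
\item The two blockers in one layer have infinite mutual interference.
\item A blocker $b$ has $q_{b,n}=\frac34(1+O(\theta))$ for every player $n$ of a later layer.
\item A core player $v$ has $q_{v,b}=O(\theta^\alpha)$ for every blocker $b$.
\item Within the core, \eqref{eq:square} holds up to factors $1+O(\theta)$.
\end{itemize}
Fix $\theta$ small enough. Then (a)--(c) of Lemma~\ref{lem:obs} hold, provided that the players outside $\{|x|<R_0\}$ add at most $0.01$ to each sum in (b) and (c).

\emph{The outer event.} Let $E_2$ be the event that every point $x$ of the process with $R_0\le|x|\le\varrho$ has at least $\nu$ other points in the half-disk
\[
\left\{z:\ |z-x|\le\sqrt{|x|},\ \langle z-x,x\rangle\ge0\right\}.
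\]
These half-disks lie in $\{R_0\le|z|\le2\varrho\}$. So $E_2$ is determined by the site and is independent of $E_1$. Bounding the probability of failure by the expected number of points that violate the condition gives
\[
\Pr(E_2^c)\le\int_{|x|\ge R_0}\Pr\left(\mathrm{Poisson}(\pi|x|/2)<\nu\right)dx\le\frac12
\]
for large $R_0$.

On $E_2$, every player with $|x_m|\ge R_0$ has $t_m\le\sqrt{|x_m|}$. For $|x_m|\le\varrho$ this follows from $t_m\le\sigma_m$. For $|x_m|>\varrho$ it follows from $t_m\le\bar t\le\sqrt\varrho$, which holds for large $N$.

Let $|y|\le2$ and $R\ge R_0$. A player with $R\le|x_m|<2R$ has $|x_m-y|\ge R/2$ and $t_m\le\sqrt{2R}\le R$. By \eqref{eq:pack}, applied at the origin,
\[
\sum_{m:\ R\le|x_m|<2R}\left(\frac{t_m}{|x_m-y|}\right)^\alpha\le2^\alpha\cdot25\nu\,(2/R)^{(\alpha-2)/2}.
\]
The sum of these bounds over $R=2^iR_0$, $i\ge0$, is $O(R_0^{-(\alpha-2)/2})$. Fix $R_0$ so large that it is at most $0.01$. Then Lemma~\ref{lem:obs} applies whenever $E_1\cap E_2$ occurs at some site.

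\emph{Some site succeeds.} Choose $c$ with $C_3c^2\le1/2$. For $K\le c\sqrt{\log N}$, \eqref{eq:E1} gives $\Pr(E_1\cap E_2)\ge N^{-1/2}/2$. Different sites are independent under the Poisson law. After conditioning on $N$ points, the probability that all sites fail is therefore at most
\[
e\sqrt N\exp\left(-\Omega\left(\frac{\sqrt N}{\log^4N}\right)\right),
\]
which tends to zero.
\end{IEEEproof}

\end{document}
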